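# A COMPLEXITY THRESHOLD FOR HIGH-DIMENSIONAL, RARE-EVENT SIMULATION OF QUADRATIC LOSSES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the probability that a quadratic function of independent random variables exceeds a threshold. We ask for which input laws it can be estimated, to a given relative error, in time polynomial in the size of the instance and in the logarithm of the reciprocal probability. Assume that NP ≠ RP and that the laws are computable and non-degenerate. Then general quadratics are tractable only for normal inputs, and concave quadratics only for log-concave inputs. For convex quadratics there is a transition inside the heavy-tailed class, at Weibull shape $(r-2)/(r-1)$, where $r\ge3$ is the order of the first non-zero higher cumulant. Non-normal laws of larger shape are intractable. Laws of equal or smaller shape are tractable, provided that their two tails are regular and comparable and their excess kurtosis is at least their squared skewness. For the density proportional to $e^{-|x|^\beta}$, the convex problem is tractable exactly when $\beta\le2/3$ or $\beta=2$. The algorithm rests on a log-asymptotic formula that is uniform in the dimension, the coefficients and the threshold.

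## 1 INTRODUCTION

Let $h$ be a function of $m$ independent random variables, each with a light or a heavy tail, and suppose that we want the small probability that $h$ exceeds $y$. Huang and Shahabuddin (2004) treat the two kinds of tails together. They derive log-asymptotics as $y\to\infty$, and show that the hazard rate twisting of Juneja and Shahabuddin (2002) is logarithmically efficient. Their theory keeps $m$ fixed, and their expression for the second moment contains one growing factor per input. Yet a large number of inputs is one of their reasons for simulating at all. It is natural to ask what remains true when efficiency in $m$ is also required.

In this paper we take up that question for quadratic $h$, the form that the loss takes in delta-gamma value-at-risk. Unless NP = RP, no method covers all input laws. The normal law is the only non-degenerate one for which all quadratics can be handled. For concave quadratics, log-concavity, which is known to be sufficient, is also necessary.

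The main part of the paper concerns convex quadratics. Here every non-normal light-tailed law is intractable, but *sufficiently heavy* two-sided tails are tractable, under a regularity condition and a kurtosis inequality. We locate the transition exactly. It is at Weibull shape $1/2$ for skewed laws, and at $2/3$ for symmetric laws with positive excess kurtosis. On the heavy side of the transition we show that the probability equals, up to a polynomial factor, that of a normal model in which one input makes a jump.

Earlier efficiency results for this problem mostly fix the function and let the event become rare. This is so in Glasserman, Heidelberger and Shahabuddin (2000, 2002) for normal and multivariate $t$ risk factors, and in Deo and Murthy (2021) for much more general losses. Algorithms that are polynomial in the dimension are known for sums (Li and Shi 2014), for quadratics in normal variables (Canonne, De and Servedio 2020), and for convex sets under log-concave laws (Applegate and Kannan 1991; Lovász and Vempala 2006). Our tractable case is of none of these kinds. The event is the complement of a convex set, the law is not log-concave, and diagonalization destroys independence.

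For sums, the combination of a normal deviation and one jump goes back to Nagaev (1969). For quadratic forms in heavy-tailed variables, the dimension-free estimates of Kolesko and Latała (2015) and Götze, Sambale and Sinulis (2021) lose constant factors in the threshold or the exponent. Fang, Liu and Shao (2021) obtain relative errors for quadratic forms of light-tailed sums in a fixed dimension. Hardness is known for related optimization problems (Kindler, Naor and Schechtman 2010; Chen et al. 2017) and for Ising models (e.g., Galanis, Kalavasis and Kandiros 2024). We know of no earlier classification by input law.

Section 2 states the problem and the main theorem, and Section 3 gives examples. Section 4 proves the log-asymptotics, and Section 5 turns them into an algorithm. Sections 6 and 7 prove the hardness results. Section 8 considers losses that are not quadratic. The algorithm is meant to establish tractability, and the degree of its running time is large.

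## 2 THE PROBLEM

Fix a finite set $\mathcal M$ of non-degenerate laws on the real line. An instance consists of independent variables $X_1,\dots,X_m$, each with a specified law from $\mathcal M$, a threshold $y$, and a function
$$h(x)=b^Tx+x^TAx,$$
with $A$ symmetric. Let $\alpha(y)=P(h(X)>y)$. Constant terms are absorbed in $y$, so we may shift and scale the inputs.

**Definition 2.1** *An efficient scheme for a class of functions is a randomized algorithm that receives an instance from the class with rational data, a number $\epsilon\in(0,1)$ and an integer $\ell\ge1$. It runs in time polynomial in the length of the data, $1/\epsilon$ and $\ell$. With probability at least $3/4$ its output is within $\epsilon\alpha(y)+e^{-\ell}$ of $\alpha(y)$.*

Medians of repeated runs make the failure probability small. By doubling $\ell$ one then estimates any positive $\alpha(y)$, to a given relative error, with work polynomial in $\ln(1/\alpha(y))$.

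Our algorithms concern continuous laws. We call such a law, with cdf $F$, *computable* if two conditions hold. First, for rationals $0\le p<p'\le1$, a rational $x$ with $p<F(x)<p'$ can be found in polynomial time. Second, its first four moments (where finite) and its density (if log-concave) can be evaluated to $n$ digits in polynomial time.

For a law with all moments finite, let $\kappa_j$ be the cumulants of its standardized version. If the law is not normal, put
$$r=\min\{j\ge3:\kappa_j\ne0\},\qquad \beta_c=\frac{r-2}{r-1}.$$
The minimum exists because the normal law is determined by its moments.

As in Huang and Shahabuddin (2004), we use a double-tailed hazard function. Let $\Lambda(x)=-\ln(1-F(x))$ for $x>0$, $\Lambda(x)=-\ln F(x)$ for $x<0$, and $\Lambda(0)=0$.

**Condition 2.2**

1. *$F$ is continuous and strictly increasing on the real line. There are $\gamma\in(0,1)$, $K\ge1$ and $x_0>0$ such that, for $|x|\ge x_0$ and $\lambda\ge1$,*
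$$\Lambda(\lambda x)\le\lambda^\gamma\Lambda(x),\qquad \Lambda(-x)\le\Lambda(Kx).$$
2. *Either $\Lambda(x)/\ln|x|$ stays between two positive constants for large $|x|$ ("power type"), or all moments are finite and $\kappa_4\ge\kappa_3^2$ ("moment type").*

Shifting and scaling change only the constants in this condition.

**Theorem 2.3** *Where a scheme is said to exist, assume that the laws in $\mathcal M$ are computable. Where one is said not to exist, assume that NP ≠ RP.*

*(a) Convex quadratics have an efficient scheme if every non-normal law in $\mathcal M$ satisfies Condition 2.2, and each one of moment type has $\Lambda(x)=O(|x|^{\beta_c})$ as $|x|\to\infty$.*

*(b) Convex quadratics have no efficient scheme if some non-normal law in $\mathcal M$ has $Ee^{|X|^\beta}<\infty$ for some $\beta>\beta_c$.*

*(c) Concave quadratics have an efficient scheme if and only if every law in $\mathcal M$ is log-concave.*

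*(d) General quadratics have an efficient scheme if and only if every law in $\mathcal M$ is normal.*

The "if" parts of (c) and (d) are known. The non-existence statements need neither continuity nor computability of the laws. Parts (a) and (b) leave some laws undecided. Among them are very heavy tails that are one-sided, irregular or have $\kappa_4<\kappa_3^2$, and hazard functions such as $|x|^{\beta_c}\ln|x|$.

## 3 EXAMPLES

**Example 1** (*Exponential power inputs*): Let the density be proportional to $e^{-|x|^\beta}$. For $\beta<1$ we have $x\Lambda'(x)/\Lambda(x)\to\beta$. The law is then a non-trivial scale mixture of normals, so $\kappa_3=0<\kappa_4$. Thus Condition 2.2 holds and $\beta_c=2/3$. If NP ≠ RP, Theorem 2.3 settles every $\beta>0$:

| Quadratic loss | An efficient scheme exists exactly when |
|---|---|
| convex | $\beta\le2/3$ or $\beta=2$ |
| concave | $\beta\ge1$ |
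| general | $\beta=2$ |

For convex $h$ and $\beta\le1$, the fixed-dimensional optimization problem of Huang and Shahabuddin (2004) is solved by finding the largest $A_{ii}$. So for $2/3<\beta\le1$ that problem is trivial, while estimating the probability is NP-hard.

**Example 2** (*Skewed Weibull inputs*): Let $X=ST$, where $P(T>x)=e^{-x^\beta}$ with $\beta<1$. The independent factor $S$ equals $2$ with probability $1/3$ and $-1$ otherwise. Then $\kappa_3>0$, and the Cauchy–Schwarz inequality gives $\kappa_4-\kappa_3^2\ge ET^4/(ET^2)^2-3>0$. The transition for convex losses is at $\beta=1/2$.

**Example 3** (*Value-at-risk with mixed tails*): Let the risk factors be arbitrary linear combinations of independent drivers. Each driver may be normal, Student's $t$, or as in Example 1 with $\beta\le2/3$, with parameters from a fixed finite list. If the portfolio's gamma matrix is negative semidefinite, its delta-gamma loss is convex and part (a) applies.

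The value $\beta_c$ has an informal explanation. For a sum of $N$ inputs, a deviation $x$ costs about $x^2/N$ if it is shared, and $x^\beta$ if one input supplies it. The first non-normal correction to the shared cost has order $x^r/N^{r-1}$. This correction becomes large before the jump takes over precisely when $\beta>\beta_c$.

## 4 LOG ASYMPTOTICS IN ANY DIMENSION

### 4.1 The One-Jump Formula

In this section every non-normal law satisfies Condition 2.2, and $h$ is convex and not constant. Normal and moment-type inputs are standardized. Let $H$ be the set of indices of the non-normal inputs.

Take independent standard normals $G_i,G_i'$. For an input of moment type put
$$W_i=\kappa_{3,i}G_i+(\kappa_{4,i}-\kappa_{3,i}^2)^{1/2}G_i'.$$
Then $(G_i,G_i^2+W_i)$ has the same mean and covariance as $(X_i,X_i^2)$. For the other inputs put $W_i=0$.

A *jump* is the zero vector or a vector $v=xe_i$ with $i\in H$. Its cost is $\Lambda(v)=\Lambda_i(x)$, and the zero jump costs nothing. Define
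$$Y(v)=h(v+G)+\sum_iA_{ii}W_i,\qquad q(y)=\inf_{\text{jumps }v}\big\{\Lambda(v)-\ln P(Y(v)>y)\big\}.$$

For each law of moment type choose $\beta\in(0,1)$ with $\Lambda(x)=O(|x|^\beta)$; the choice $\beta=\gamma$ is always possible. Let $\delta$ be the largest of $0$ and the numbers $r-1-(r-2)/\beta$. Then $\delta<1$, and $\delta=0$ when each law has $\beta\le\beta_c$.

**Theorem 4.1** *Under these assumptions there is a constant $C$, independent of $m$, $h$ and $y$, such that*
$$|\ln\alpha(y)+q(y)|\le C\big(\ln(2m)+\ln(2+q(y))+q(y)^\delta\big).$$

From now on $c$ and $C$ denote positive constants that do not depend on the instance and may change from line to line. For each non-normal law, $P(\Lambda(X)\ge s)\le2e^{-s}$. Also, $\Lambda$ increases with $|x|$ on each side, while $\Lambda(x)/|x|$ decreases beyond $x_0$. Hence, for all $x,x'$ and $\lambda\ge1$,
$$\begin{gathered}\Lambda(\lambda x)\le\lambda(\Lambda(x)+C),\qquad \Lambda(x+x')\le\Lambda(x)+\Lambda(x')+C,\\ \Lambda(x')\le\Lambda(x)+C\quad\text{if }K|x'|\le|x|.\end{gathered}\tag{1}$$

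A non-constant polynomial $Y$ of degree at most two in normal variables has kurtosis at most 15. The Paley–Zygmund inequality, applied to $(Y-EY)_+$, therefore gives
$$P\big(Y>EY+c\sqrt{\operatorname{Var}Y}\big)\ge c.\tag{2}$$
We write $y_0=\operatorname{tr}A$, so that $EY(v)=y_0+h(v)$.

### 4.2 Scaling and the Size of the Coefficients

**Lemma 4.2** *For $s>0$ and $\lambda\ge1$, we have $q(y_0+\lambda s)\le\lambda^2(q(y_0+s)+C)$.*

*Proof.* Let $\Phi$ be the standard normal cdf, $\bar\Phi=1-\Phi$, and $z(v,s)=\Phi^{-1}(P(Y(v)\le y_0+s))$. Ehrhard's (1983) inequality says that $\Phi^{-1}$ of the Gaussian measure is concave under Minkowski averages of convex sets. Since $Y(v)$ is jointly convex in $(v,G,G')$, the function $z$ is concave.

The median of a convex function of normal variables is at most its mean (Kwapień 1994), so $z(0,0)\ge0$. It follows that $z(\lambda v,\lambda s)\le\lambda z(v,s)$.

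Next, $\bar\Phi(\lambda z)\ge\bar\Phi(z)^{\lambda^2}$. This is clear for $z\le0$. For $z>0$ the function $-z^{-2}\ln\bar\Phi(z)$ decreases, because $z\Phi'(z)/\bar\Phi(z)\le z^2+1\le-2\ln\bar\Phi(z)$. Thus
$$P(Y(\lambda v)>y_0+\lambda s)\ge P(Y(v)>y_0+s)^{\lambda^2},$$
and (1) completes the proof. ∎

Put $L=q(y)$. Until the last paragraph of Section 4.4 we assume that
$$L\ge C_0\ln(2m),$$
where the large constant $C_0$ is chosen after all the others. By (2), $y>y_0$. We multiply $h$ and $y$ by a positive number so that $y-y_0=4L$. Lemma 4.2 and $q\ge0$ then give
$$q(y-s)\ge L-\frac s2-C\quad(s\ge0),\qquad q(y+d)\le L+\frac{3d}4+C\quad(0\le d\le4L).\tag{3}$$

For $i\in H$ define $R_i>0$ by $\max_\pm\Lambda_i(\pm R_i)=L/2$, and put $u_i=L/R_i$. For moment type, $u_i\le CL^{1-1/\beta_i}$. For power type, $R_i\ge e^{cL}$. In both cases $u_i\to0$ as $L\to\infty$. Call a jump *moderate* if $v^TAv\le8K^2L$. We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms.

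**Lemma 4.3**

1. *$\|A\|\le C$ and $\|A\|_F^2+|b|^2\le CL$.*
2. *For $i\in H$, $|b_i|\le4u_i$ and $A_{ii}\le4u_i^2/L$.*
3. *A jump that is not moderate costs at least $L-C$. For $0\le d\le4L$, the infimum defining $q(y+d)$ is attained to within $C$ by a moderate jump.*

*Proof.* Let $\sigma^2=\operatorname{Var}Y(0)$. By (2), $q(y_0+c\sigma)\le C$, so $c\sigma<4L$. Lemma 4.2 gives $L\le C(L/\sigma)^2$, that is, $\sigma^2\le CL$. Now $\sigma^2$ is $2\|A\|_F^2$ plus the squared length of the linear coefficients of $Y(0)$, and the coefficient of $G_i$ is $b_i+O(A_{ii})$. This bounds $\|A\|_F^2+|b|^2$.

After a rotation, $Y(0)-y_0=\|A\|(g^2-1)+b'g+Y'$. Here $g$ is standard normal and $Y'$ is an independent centered quadratic, so $P(Y'\ge0)\ge c$. Hence $Y(0)-y_0\ge\|A\|(L-1)$ with probability at least $c\bar\Phi(\sqrt L)>e^{-L}$. Since $P(Y(0)>y)\le e^{-L}$, we get $\|A\|(L-1)\le4L$.

If $h(\pm R_ie_i)\ge4L$ for either sign, (2) would give $L\le L/2+C$. So $A_{ii}R_i^2+|b_i|R_i\le4L$, which is part 2.

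Suppose that $v=xe_i$ is not moderate. Choose $v'=x'e_i$ with $A_{ii}x'^2=8L$ and $b_ix'\ge0$. Then $v'$ is moderate, and $\Lambda(v')\le\Lambda(v)+C$ by (1). Also $P(Y(v')>y+4L)\ge c$ by (2). Both assertions of part 3 follow. ∎

### 4.3 Comparison with Normal Inputs

Condition 2.2 gives $\Lambda_i(\pm R_i)\ge L/(2K)$. Hence $\Lambda_i(x)\ge cL(|x|/R_i)^\gamma$ for $x_0\le|x|\le R_i$. For a constant $\eta\in(0,1]$, to be fixed below, it follows that
$$P(|X_i|>\eta R_i)\le2e^{-c\eta^\gamma L},\qquad u_i|x|\le C\eta^{1-\gamma}\Lambda_i(x)+u_ix_0\quad(|x|\le\eta R_i).\tag{4}$$
For $i\in H$ let $\bar X_i$ have the law of $X_i$ given $|X_i|\le\eta R_i$. For $i\notin H$ let it be standard normal.

Call a quantity *negligible* if it is $O(e^{-cL})$, with constants that may depend on $\eta$. By the choice of $C_0$, each negligible quantity below is at most $1/(2m)$. We record one fact for each type.

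- **Moment type.** The moments of $\bar X_i$ of order at most $2r_i$ differ negligibly from those of $X_i$, by (4) and Cauchy–Schwarz. Hölder's inequality gives $E[(1+\bar X_i^2)^{r_i}e^{\Lambda_i(\bar X_i)/2}]\le C$, uniformly in $\eta$.
- **Power type.** If $|D|\le\min(Cu_i|\bar X_i|,\,1+\Lambda_i(\bar X_i)/2)$, then $E(e^{|D|}-1)$ is negligible. Indeed, $D$ is negligible when $|\bar X_i|\le\sqrt{R_i}$. Otherwise $\Lambda_i(\bar X_i)\ge cL$, and that event contributes $O(e^{-cL/2})$.

These facts, (4), and the inequality $e^z\le1+z+z^2e^{|z|}$ give constants $c_0$ and $C$, *independent of $\eta$*, such that for $i\in H$
$$Ee^{\theta\bar X_i}\le\exp(C\theta^2+1/m)\qquad\text{whenever }|\theta|\le c_0u_i.\tag{5}$$

We now use Lindeberg's replacement method (see Mossel, O'Donnell and Oleszkiewicz 2010), making the replacements at random in the spirit of Deng and Zhang (2020). What we need from it is a *relative* error bound.

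For $\tau\in[0,1]$ take independent pairs $(U_i,V_i)$. Each equals $(\bar X_i,\bar X_i^2)$ with probability $\tau$, and $(G_i,G_i^2+W_i)$ otherwise. Then $U_i$ also satisfies (5), and does so for all $\theta$ if $i\notin H$. Let $A_0$ be $A$ with its diagonal set to zero. For a moderate jump $v$ put
$$\phi=b+2Av+2A_0U.$$

**Lemma 4.4** *There is a constant $M$, independent of $\eta$, $\tau$ and $v$, such that the event*
$$\Omega=\{|\phi|^2\le ML,\ \ |\phi_i|\le Mu_i\text{ for all }i\in H\}$$
*has probability at least $1-Cme^{-3L}$.*

*Proof.* Since $A$ is positive semidefinite, $|Av|^2\le\|A\|\,v^TAv$ and $(Av)_i^2\le A_{ii}\,v^TAv$. By Lemma 4.3, the vector $b+2Av$ therefore satisfies bounds of the required form. It remains to treat $A_0U$.

For $B=A_0$ and for $B=A_0^2$ we have
$$\sum_{j=1}^mB_{ij}^2\le Cu_i^2/L\quad(i\in H),\qquad |B_{ij}|\le Cu_iu_j/L\quad(i,j\in H).$$
Indeed, these bounds hold for any positive semidefinite $B$ with $\|B\|\le C$ and $B_{ii}\le Cu_i^2/L$ on $H$. So they hold for $A$, hence for $A_0$, and hence for $A_0^2$.

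Apply Chernoff's bound to $(BU)_i$ with parameter $\pm cL/u_i$, which (5) permits for small $c$. For a large constant $M_1$, the event
$$\Omega_1=\{|(A_0U)_i|\le M_1u_i\text{ and }|(A_0^2U)_i|\le M_1u_i\text{ for all }i\in H\}$$
then has probability at least $1-4me^{-3L}$.

To bound $|A_0U|^2$ we linearize it with a truncated normal vector, a device also used by Fang, Liu and Shao (2021). Let $g$ be an independent standard normal vector and $t>0$ a small constant. Put
$$\mathcal C=\{g:t|(A_0g)_i|\le c_0u_i\text{ for all }i\in H\}.$$
A shift of mean gives
$$E_g\big[e^{tg^TA_0U};\mathcal C\big]=e^{t^2|A_0U|^2/2}\,P_g(g+tA_0U\in\mathcal C).$$
On $\Omega_1$ the last probability is at least $1/2$ for small $t$. This is because $t^2M_1\le c_0/2$, and $t(A_0g)_i$ has variance at most $Ct^2u_i^2/L$. Taking expectations over $U$ and using (5), we obtain
$$E\big[e^{t^2|A_0U|^2/2};\Omega_1\big]\le2E_g\,e^{1+Ct^2|A_0g|^2}\le e^{CL}.$$
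The last step holds for small $t$, since $\|A_0\|\le C$ and $\|A_0\|_F^2\le CL$. Markov's inequality finishes the proof. ∎

Using (4), we now fix $\eta$ so small that
$$(M+4)u_i|x|\le1+\Lambda_i(x)/2\qquad\text{for }|x|\le\eta R_i.\tag{6}$$
Let $\psi(z)=1/(1+e^{-z})$. This function satisfies $|\psi^{(j)}|\le C_j\psi$ and $\psi(w+z)\le e^{|z|}\psi(w)$.

**Lemma 4.5** *For every moderate jump $v$ and every real $s$,*
$$\left|\ln\frac{E\psi(h(v+\bar X)-s)+e^{-2L}}{E\psi(Y(v)-s)+e^{-2L}}\right|\le CL^\delta.$$

*Proof.* Put
$$S=h(v)+(b+2Av)^TU+U^TA_0U+\sum_iA_{ii}V_i-s,\qquad f(\tau)=E\psi(S).$$
The two expectations in the lemma are $f(1)$ and $f(0)$.

Fix $i\in H$ and let $a=A_{ii}$. Write $S=S_i+\phi_iU_i+aV_i$, where $(S_i,\phi_i)$ depends only on the other pairs. Let $E_i$ denote expectation given those pairs, and put
$$D_i=\phi_i\bar X_i+a\bar X_i^2,\qquad D_i'=\phi_iG_i+a(G_i^2+W_i).$$
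Differentiating the product measure gives
$$f'(\tau)=\sum_{i\in H}E[\psi(S_i+D_i)-\psi(S_i+D_i')].$$

Suppose that $|\phi_i|\le Mu_i$. Since $aR_i\le4u_i$, we have $|D_i|\le(M+4)u_i|\bar X_i|$, and (6) applies. We claim that
$$|E_i\psi(S_i+D_i)-E_i\psi(S_i+D_i')|\le C\psi(S_i)\rho_i,\tag{7}$$
where $\rho_i=1/m$ for power type, and
$$\rho_i=|\phi_i|^{r_i}+a(\phi_i^2+a^2)+1/m$$
for moment type.

For power type, both expectations are within a negligible relative error of $\psi(S_i)$.

For moment type, expand $\psi$ about $S_i$ through order $r_i-1$. The remainder is at most $C\psi(S_i)E_i[|D_i|^{r_i}e^{|D_i|}]\le C\psi(S_i)(|\phi_i|+a)^{r_i}$. The same bound holds for $D_i'$, since $\phi_i$ and $a$ are small. In the polynomial terms we may replace $\bar X_i$ by $X_i$ with negligible error. The first two moments of $D_i$ and $D_i'$ then agree, by the choice of $W_i$. In the $j$th moments with $3\le j<r_i$, the terms in $\phi_i^j$ agree because $EX_i^j=EG_i^j$. All other terms are $O(a(|\phi_i|+a)^2)$. This proves (7).

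When $|\phi_i|\le Mu_i$ we also have $E_i|S-S_i|\le C$, so Jensen's inequality gives $\psi(S_i)\le CE_i\psi(S)$. Therefore
$$|f'(\tau)|\le CE\Big[\psi(S)\sum_{i\in H}\rho_i\,I(|\phi_i|\le Mu_i)\Big]+mP(\Omega^c).$$
The sum is always at most $Cm$. On $\Omega$, Lemma 4.3 bounds it by
$$C+CL\max_iu_i^{r_i-2}\le CL^\delta,$$
where the maximum runs over the inputs of moment type. Hence
$$|f'|\le CL^\delta f+Cm^2e^{-3L}\le CL^\delta(f+e^{-2L}).$$
Integrating over $\tau$ proves the lemma. ∎

### 4.4 Log-asymptotics of the Tail Probability

Convexity reduces several jumps to one. Define
$$\bar\alpha=\sup_{\text{jumps }v}e^{-\Lambda(v)}P(h(v+\bar X)>y).$$

**Lemma 4.6** *We have $\bar\alpha/(CL)\le\alpha(y)\le(2mL)^C(\bar\alpha+e^{-L})$.*

*Proof.* We use the following half-line property of a convex function. If $h(w)>y$, then $h(w+xe_i)>y$ for all $x\ge0$ or for all $x\le0$.

Call $i\in H$ *large* if $|X_i|>\eta R_i$. With probability at least $1/2$ no index is large, so $P(h(\bar X)>y)\le2\alpha(y)$.

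Fix $i\in H$, and let $p(z)$ be the value of $P(h(\bar X)>y)$ when $\bar X_i$ is replaced by $z$. Each of the two half-lines that end at $z$ has probability at least $ce^{-\Lambda_i(z)}$. Thus $p(z)\le C\alpha(y)e^{\Lambda_i(z)}$. By (1), and because $\Lambda_i(\bar X_i)\le L/2$,
$$P(h(xe_i+\bar X)>y)=Ep(x+\bar X_i)\le C\alpha(y)e^{\Lambda_i(x)}Ee^{\Lambda_i(\bar X_i)}\le CL\,\alpha(y)e^{\Lambda_i(x)}.$$
This is the lower bound.

For the upper bound, (4) gives a constant $k$ such that more than $k$ indices are large with probability at most $e^{-L}$. Fix $J\subset H$ with $|J|\le k$. Let $X_J=\sum_{i\in J}X_ie_i$, and take $\bar X$ independent of $X$. Each $\bar X_i$ has either sign with probability at least $c$. Using the half-line property once for each $i\in J$, we get
$$P(J\text{ is the set of large indices},\ h(X)>y)\le CP(\text{all }i\in J\text{ are large},\ h(X_J+\bar X)>y).$$

Let $T=\sum_{i\in J}\Lambda_i(X_i)$. Chernoff's bound with parameter $s/(1+s)$ gives $P(T\ge s)\le C(1+s)^ke^{-s}$. In particular the event $T\ge L$ contributes at most $CL^ke^{-L}$.

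Suppose instead that all $i\in J$ are large and $n-1\le T<n$, for an integer $n\le L+1$. Let $x_i$ have the sign of $X_i$ and satisfy $\Lambda_i(x_i)=n$. Condition 2.2 gives $X_i/x_i\le\Lambda_i(X_i)/n$, and these ratios sum to less than one. So $X_J$ is a convex combination of $0$ and the $x_ie_i$.

Consequently $h(X_J+\bar X)>y$ forces $h(v+\bar X)>y$ for one of at most $2k+1$ deterministic jumps, each of cost at most $n$. By independence, this value of $n$ contributes at most $Cn^ke^{-n}\cdot e^n\bar\alpha$. Summing over $n$ and $J$ completes the proof. ∎

*Proof of Theorem 4.1.* Since $\psi'(s)\le e^{-|s|}$, (3) gives, for every jump $v$,
$$e^{-\Lambda(v)}E\psi(Y(v)-y)\le\int_{-\infty}^\infty\psi'(s)e^{-q(y+s)}ds\le Ce^{-L}.$$
By Lemma 4.5 there is a constant $C_1$ such that every moderate $v$ satisfies
$$e^{-\Lambda(v)}E\psi(h(v+\bar X)-y)\le e^{-L+C_1L^\delta}.\tag{8}$$
Together with part 3 of Lemma 4.3, this gives $\bar\alpha\le e^{-L+CL^\delta}$.

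For the reverse bound take $0\le d\le L$. By (3) and Lemmas 4.3 and 4.5, after enlarging $C_1$ independently of $d$, some moderate $v$ satisfies
$$e^{-\Lambda(v)}E\psi(h(v+\bar X)-y-d)\ge e^{-L-3d/4-C_1L^\delta}.$$
For all $z$ we have $\psi(z-d)\le I(z>0)+2e^{-d}\psi(z)$. So (8) yields
$$\bar\alpha\ge e^{-L-3d/4-C_1L^\delta}-2e^{-L-d+C_1L^\delta}.$$
Take $d=8(C_1+1)L^\delta$, which is at most $L$ when $C_0$ is large. The second term is then at most half the first. Hence $|\ln\bar\alpha+L|\le CL^\delta$, and Lemma 4.6 gives the theorem.

It remains to treat $q(y)<L_0:=C_0\ln(2m)$. The function $q$ is non-decreasing, and it tends to infinity because jumps of bounded cost are bounded. Start from $s=c\sqrt{\operatorname{Var}Y(0)}$, where $q(y_0+s)\le C$, and double $s$ repeatedly. By Lemma 4.2 we reach some $y'>y$ with $L_0\le q(y')\le5L_0$. The case already proved gives $\alpha(y)\ge\alpha(y')\ge(2m)^{-C}$. So both $q(y)$ and $|\ln\alpha(y)|$ are $O(\ln(2m))$. ∎

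## 5 FAST SIMULATION

### 5.1 Preliminaries: Rounding and Normal Inputs

Let $\zeta=4^{-\ell-1}$ and $\epsilon_1=\epsilon/(Cm)$, with $C$ large. Partition $[0,1]$ into $O(\ell/\epsilon_1)$ rational intervals $J$ such that
$$|J|\le\epsilon_1\big(\zeta+\operatorname{dist}(J,\{0,1\})\big).$$
To *round* a law with cdf $F$, put mass $|J|$ at $F^{-1}(u_J)$, where $u_J$ is an interior point of $J$. If a half-line has probability $p$, rounding changes this by at most $\epsilon_1(p+\zeta)$, because only one interval is affected.

After diagonalization, a quadratic $Y$ in $O(m)$ normal variables is a sum of independent terms with explicit cdfs. Add the terms one at a time, rounding each term and each partial sum. Every rounding changes $P(Y>y)+\zeta$ by a factor within $1\pm\epsilon_1$. This is a deterministic efficient scheme for normal inputs, along the lines of Li and Shi (2014) and Canonne, De and Servedio (2020).

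Polynomially many digits suffice in this computation. Indeed, a non-constant $Y$ lies in any interval of length $s\sqrt{\operatorname{Var}Y}$ with probability $O(\sqrt s)$ (Carbery and Wright 2001).

### 5.2 Approximating the Conditional Probabilities

Assume the hypotheses of Theorem 2.3(a), so that Theorem 4.1 holds with $\delta=0$. Let $X_i'$ be the rounded version of $X_i$. In each coordinate, the set $\{h>y\}$ is a union of at most two disjoint half-lines. Replacing the inputs one at a time therefore changes $\alpha(y)+\zeta$ by a total factor within $1\pm\epsilon/4$. The same is true after any of the coordinates have been fixed.

Form the tree whose vertices are the strings $w=(x_1,\dots,x_j)$, $0\le j\le m$, of possible values of $X_1',\dots,X_j'$. Define
$$p(w)=P\big((X_1',\dots,X_j')=w\big)\,\big[P(h(w,X_{j+1}',\dots,X_m')>y)+\zeta\big].$$
The weight of each internal vertex is the sum of the weights of its children. We want the weight of the root.

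**Lemma 5.1** *A number $\hat p(w)$ within a factor $\Gamma=(m+\ell)^C$ of $p(w)$ can be computed deterministically in polynomial time, with $\hat p=p$ at the leaves.*

*Proof.* Fixing $w$ leaves a convex quadratic in the remaining inputs. If it is constant, we compute $p(w)$ exactly. Otherwise let $Y(v)$ and $q$ refer to this smaller instance. By Theorem 4.1, the bracket in $p(w)$ is within a factor $(m+\ell)^C$ of $e^{-q}+\zeta$. When $q>\ln(1/\zeta)$, this uses $(2+q)^Ce^{-q}\le C'\ell^C\zeta$.

Every jump $xe_i$ with $e^{-\Lambda_i(x)}\ge\zeta$ lies between $0$ and a jump $x'e_i$, where $x'$ is an atom of $X_i'$ and $\Lambda_i(x')\le\Lambda_i(x)+C$. By convexity,
$$P(Y(xe_i)>y)\le P(Y(0)>y)+P(Y(x'e_i)>y).$$
So $e^{-q}+\zeta$ is within a constant factor of $\zeta+\max_ve^{-\Lambda(v)}P(Y(v)>y)$, where $v$ runs over $0$ and the polynomially many jumps to atoms. The costs of these jumps are known to within a constant, except where $e^{-\Lambda(v)}=O(\zeta)$. The normal probabilities are computed as in Section 5.1. ∎

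### 5.3 Simulation Algorithm

We remove the factor $\Gamma$ with the backtracking walk of Sinclair and Jerrum (1989).

**Preprocessing:** Round the inputs. Give the edge from $w$ to its parent the weight $\hat p(w)$, to be computed when it is needed. Let $\hat p_0$ be the total weight of the edges at the root.

**Sampling:**

- Start at the root. At each step, stay in place with probability $1/2$. Otherwise cross an incident edge chosen in proportion to its weight.
- From independent runs, estimate the stationary probability $\pi_0$ of the root and the stationary probability $\pi_1$ of the set of leaves.
- Output the resulting estimate of $\hat p_0\pi_1/\pi_0$.

*Proof of Theorem 2.3(a).* Stationary probabilities are proportional to weighted degrees, so $\hat p_0\pi_1/\pi_0=p(\text{root})$. The total degree is at most $2m\Gamma p(\text{root})$. Hence $\pi_0,\pi_1\ge1/(2m\Gamma^2)$.

The subtree at a non-root vertex $w$ has total degree at most $2m\Gamma^2\hat p(w)$. A set that omits the root is covered by the subtrees at its topmost vertices, and the edges above those vertices leave the set. The walk therefore has conductance at least $1/(4m\Gamma^2)$.

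Its spectral gap is at least half the square of the conductance (Sinclair and Jerrum 1989). Polynomially many runs of polynomial length thus estimate $\pi_0$ and $\pi_1$ to relative error $\epsilon/10$, with probability at least $3/4$. The output is then within $\epsilon\alpha(y)+2\zeta$ of $\alpha(y)$. ∎

## 6 CONVEX FUNCTIONS OF INPUTS WITH LIGHTER TAILS

We now prove Theorem 2.3(b), using only inputs with the law in question. We construct an event whose most likely points, for normal inputs, form a sphere. The first non-normal cumulant breaks the tie between these points, and the winner encodes a maximum clique.

### 6.1 Two Known Facts

The first fact is a theorem of Linnik and Petrov (Ibragimov and Linnik 1971, Chapter 13; see also Döring, Jansen and Schubert 2022, Theorem 2.3). Let $Z=N^{-1/2}\sum_{j\le N}X_j$, where the $X_j$ are i.i.d. and standardized, and $Ee^{|X_j|^\beta}<\infty$ with $0<\beta<1$. If $0<a<\beta/(4-2\beta)$, then uniformly in $0\le z\le N^a$,
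$$P(Z>z)\sim\bar\Phi(z)\exp\big(N\mathcal P(z/\sqrt N)\big).\tag{9}$$
Here the polynomial $\mathcal P(s)=\kappa_rs^r/r!+O(s^{r+1})$ is a truncation of the Cramér series. For the normal law it is zero.

The second fact is Nesterov's (2003) encoding of cliques by cubic forms, which we need in the following version. Take a $d$-regular graph with edge set $\mathcal E$ and clique number $\omega$, and put $k=4|\mathcal E|$. Computing $\omega$ is NP-hard, as one sees by taking complements of cubic graphs (Garey and Johnson 1979).

Assign real numbers $s_i$ to the vertices and $t_{ij}$ to the edges. For each edge $ij$, list the four numbers
$$s_i+s_j+t_{ij},\qquad s_i-s_j-t_{ij},\qquad -s_i+s_j-t_{ij},\qquad -s_i-s_j+t_{ij}.$$
The resulting vectors $u$ form a subspace $\mathcal U\subset\mathbb R^k$, orthogonal to the all-ones vector $\mathbf 1$. They satisfy
$$|u|^2=4d|s|^2+4|t|^2,\qquad \sum_ju_j^3=24\sum_{ij\in\mathcal E}s_is_jt_{ij}.$$
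By Motzkin and Straus (1965), the maximum of $\sum_{\mathcal E}s_i^2s_j^2$ over $|s|=1$ is $(1-1/\omega)/2$. Maximizing over $t$ by Cauchy–Schwarz, and then over $s$, gives
$$T:=\max_{u\in\mathcal U,\,|u|=1}\sum_ju_j^3=\frac1d\sqrt{\frac23\Big(1-\frac1\omega\Big)}.\tag{10}$$

### 6.2 The Reduction

Standardize the law. After decreasing $\beta$, we may assume that $\beta_c<\beta<1$ and that the moment condition still holds. Since $\beta>\beta_c$, there is a rational $a$ with
$$\frac{r-2}{2r}<a<\frac{\beta}{4-2\beta}.$$
We may assume that $k$ is large. Let $N$ be a large fixed even power of $k$, and put
$$\rho=\lfloor N^a\rfloor,\qquad\Delta=\rho^rN^{1-r/2},\qquad\tau=k^{-4},\qquad\kappa=\kappa_r/r!.$$
Then $N^c\le\Delta\le\rho^2N^{-c}$. Write $\vartheta$ for any quantity that is $O(k^CN^{-c})$, with exponents that do not depend on the chosen power.

Use $m=kN$ inputs to form independent normalized sums $Z_1,\dots,Z_k$. Let $\Pi$ be the orthogonal projection on $\mathcal U$, and define
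$$g(w)=\mathbf 1^Tw+\tfrac12|\Pi w|^2,\qquad h(X)=g(Z/\rho),\qquad y=k+\tau^2/2.$$
This $h$ is a convex quadratic. Completing the square gives
$$\tfrac12|w|^2=\tfrac12(k+\tau^2)+D(w),\qquad D(w)=g(w)-y+\tfrac12|w-\Pi w-\mathbf 1|^2.\tag{11}$$
On $\{g\ge y\}$ we have $D\ge0$. There $D$ vanishes exactly on the sphere $\mathcal S=\{\mathbf 1+\tau u:u\in\mathcal U,\ |u|=1\}$.

**Lemma 6.1** *We have*
$$\ln\alpha(y)=-\tfrac12\rho^2(k+\tau^2)+\Delta\Big(\max_{w\in\mathcal S}\kappa\sum_jw_j^r+\vartheta\Big).$$

*Proof.* Apply (9) to $X$ and to $-X$, with an exponent slightly above $a$. For $|x|\le k$, the probability that $Z_j/\rho$ lies beyond $x$, on the side away from zero, is
$$\exp\big(-\rho^2x^2/2+\Delta(\kappa x^r+\vartheta)\big).\tag{12}$$
At $w\in\mathcal S$ the gradient of $g$ is $w$, whose entries are positive. By convexity, the open orthant above $w$ lies in $\{g>y\}$. Multiplying the estimates (12) gives the lower bound.

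For the upper bound, (12) shows that the complement of $[-k,k]^k$ contributes less than the lower bound. Divide this box into grid cubes of side $\rho^{-2}$. There are $e^{\Delta\vartheta}$ of them. By (12), a cube that contains $w$ has probability at most
$$\exp\Big(-\tfrac12\rho^2|w|^2+\Delta\Big(\kappa\sum_jw_j^r+\vartheta\Big)\Big).$$

In the box, $|\sum_jw_j^r|\le k^{r+1}$. So by (11) we need only consider points of $\{g>y\}$ with $D(w)\le Ck^{r+1}\Delta/\rho^2=\vartheta$. At such a point, $g(w)-y=\vartheta$ and $|w-\Pi w-\mathbf 1|=\vartheta$. It follows that $\mathbf 1^Tw=k+\vartheta$, and then that $|\Pi w|^2=\tau^2+\vartheta$. Hence $w$ is within $\vartheta$ of $\mathcal S$, and the upper bound follows. ∎

Expand $\sum_j(1+\tau u_j)^r$, using $\mathbf 1^Tu=0$, $|u|=1$ and the symmetry $u\mapsto-u$. The maximum in Lemma 6.1 equals
$$\kappa k+\kappa\binom r2\tau^2+|\kappa|\binom r3\tau^3T+O(\tau^4).$$
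By (10), different clique numbers give values of $T$ at least $ck^{-3}$ apart. Choose the power defining $N$ so that $\vartheta=O(\tau^4)$ and $\Delta\tau^4\ge1$. An estimate of $\alpha(y)$ within a constant factor then determines $T$ to within $O(k^{-4})$, and so determines $\omega$. Since $\alpha(y)\ge e^{-m}$, an efficient scheme supplies such an estimate in polynomial time.

The reduction needs the mean, the standard deviation and $\kappa_r$ only to accuracy $N^{-2}$. Such errors move $Z_j$ by $O(N^{-3/2}+N^{-2}|Z_j|)$ and leave (12) valid. The assumed scheme itself provides these numbers. Applied to $h(x)=x$, it evaluates the cdf to any inverse polynomial accuracy, and Riemann sums then give the moments.

Thus an efficient scheme would put NP inside BPP, which implies NP = RP. This proves Theorem 2.3(b).

## 7 CONCAVE AND GENERAL FUNCTIONS

### 7.1 Log-concave Inputs

Let $h$ be concave and the inputs log-concave. Restrict each input to an interval that misses mass of order $e^{-\ell}/m$ on each side. The event becomes a bounded convex set. The ellipsoid method either shows that its volume is too small to matter or finds a ball inside it. In the second case the integration algorithm of Lovász and Vempala (2006) applies. This is the known half of Theorem 2.3(c).

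### 7.2 All Other Inputs

Suppose that the law of $X$ is not log-concave. We use blocks of inputs to imitate two-valued spins, as is done in reductions for spin systems (e.g., Galanis, Kalavasis and Kandiros 2024).

For an integer $\lambda\ge1$ put $g(a)=\ln Ee^{-\lambda(X-a)^2}\le0$. Up to a constant, this smooth function is the log-density of $X$ plus an independent normal of variance $1/(2\lambda)$. Weak limits of log-concave laws are log-concave (Borell 1974), so we can fix $\lambda$ for which $g$ is not concave.

There are then rationals $a$ and $\nu>0$ such that the even function
$$w(z)=g(a+z)+g(a-z)-2\nu z^2$$
does not attain its maximum $w_*$ at zero. Let $z_*>0$ be its largest maximizer, and let $\chi(z)=(|z|-z_*)_+$. Given $\eta>0$, every sufficiently small rational $\xi\in(0,\nu/2]$ satisfies
$$w(z)+3\xi\big(z_*\chi(z)+\chi(z)^2\big)\le w_*+\eta\xi\qquad\text{for all }z.\tag{13}$$
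This is immediate where $\chi$ is small. Elsewhere, $w_*-w$ is at least a constant times $\chi+\chi^2$.

Take a cubic graph with $k$ vertices, edge set $\mathcal E$ and maximum cut $\mathrm{mc}$. For some $\epsilon_0>0$, it is NP-hard to determine $\mathrm{mc}$ to within $\epsilon_0k$ (Berman and Karpinski 1999). Put
$$J=2\,\mathrm{mc}-|\mathcal E|=\max_{s\in\{\pm1\}^k}\Big(-\sum_{ii'\in\mathcal E}s_is_{i'}\Big).$$
With $2Nk$ inputs $x_{ij}^\pm$, where $i\le k$ and $j\le N$, define
$$Q(x,z)=-\lambda\sum_{i,j,\pm}(x_{ij}^\pm-a\mp z_i)^2-N\Big(2\nu|z|^2+\xi\sum_{ii'\in\mathcal E}z_iz_{i'}\Big),\qquad h(x)=\max_{z\in\mathbb R^k}Q(x,z).$$
The quadratic form in the large parentheses is at least $\nu|z|^2$. So $Q$ is jointly concave, and $h\le0$ is a concave quadratic with rational coefficients.

The eigenvalues of the negative Hessian of $Q$ in $z$ lie between $cN$ and $CN$. Gaussian integration in $z$, followed by Fubini's theorem, gives
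$$\ln Ee^{h(X)}=\ln\int e^{N\Psi(z)}dz+O(k\ln N),\qquad \Psi(z)=\sum_iw(z_i)-\xi\sum_{ii'\in\mathcal E}z_iz_{i'}.$$

Clipping each $z_i$ to $[-z_*,z_*]$ changes the edge sum by at most $3\sum_i(z_*\chi(z_i)+\chi(z_i)^2/2)$. A multilinear function on a cube attains its maximum at a vertex. Hence (13) gives
$$\Psi(z)\le kw_*+\xi z_*^2J+\eta\xi k-\xi\sum_i\chi(z_i)^2.$$
On the other hand, let $s$ be an optimal sign vector. On the cube of side $1/N$ about $z_*s$ we have $\Psi\ge kw_*+\xi z_*^2J-Ck/N$. Therefore, for $N\ge\max(2,1/\xi)$,
$$\Big|\frac1N\ln Ee^{h(X)}-kw_*-\xi z_*^2J\Big|\le\eta\xi k+Ck\,\frac{\ln N}N.$$

Choose first $\eta$ small, then $\xi$, and then $N$ large. These constants depend only on the law, as do the rational approximations of $w_*$ and $z_*$ that we need. For large $k$, an estimate of $Ee^{h(X)}$ within a constant factor now determines $\mathrm{mc}$ to within $\epsilon_0k$.

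Finally, $Ee^{h(X)}\ge e^{-Ck}$, and this expectation is within a factor $e$ of $\sum_{j\ge1}e^{-j}P(h(X)>-j)$. So $O(k)$ calls to an efficient scheme, with $\ell=O(k)$, would estimate it. This proves Theorem 2.3(c).

For part (d), normal inputs were treated in Section 5.1. A law that is not log-concave is covered by (c). A non-normal log-concave law has $Ee^{|X|^\beta}<\infty$ for every $\beta<1$, and is covered by (b). The proof of Theorem 2.3 is complete.

## 8 THE ACTUAL LOSS FUNCTION

Huang and Shahabuddin (2004) also sought efficient simulation of the actual loss of an option portfolio, in place of its quadratic approximation. In high dimension the two problems differ. Consider short at-the-money straddles held to expiry, on assets whose price changes are linear in the inputs. Apart from a constant, the loss is a sum of absolute values of linear forms.

**Proposition 8.1** *Suppose that NP ≠ RP and that some law in $\mathcal M$ has $Ee^{|X|^\beta}<\infty$ for some $\beta>0$. Then sums of absolute values of linear forms have no efficient scheme.*

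*Proof.* We use the standard expression of a maximum cut as a matrix norm. Orient the edges of a graph that has $k$ vertices and at least one edge. For each edge $e$ let $Z_e=N^{-1/2}\sum_{j\le N}(X_{ej}-X_{ej}')$, where all inputs have the given law, of variance $\sigma^2$. Put
$$h=\sum_i\Big|\sum_{e\text{ out of }i}Z_e-\sum_{e\text{ into }i}Z_e\Big|=\max_{s\in\{\pm1\}^k}\sum_{e=(i,i')}(s_i-s_{i'})Z_e.$$
If $s$ cuts $n\ge1$ edges, the last sum consists of $nN$ i.i.d. symmetric terms and has variance $8n\sigma^2$. Take $y=\lfloor N^a\rfloor$ with $a>0$ small. Then (9) and a union bound over $s$ give
$$\ln\alpha(y)=-\frac{y^2}{16\sigma^2\,\mathrm{mc}}+O(k+\ln N).$$
Let $N$ be a large even power of $k$. The graph with one edge determines $\sigma^2$ to sufficient accuracy, and an estimate of $\alpha(y)$ then determines $\mathrm{mc}$. ∎

Thus for normal inputs, and for those of Example 1 with $\beta\le2/3$, every convex delta-gamma loss can be handled in polynomial time, while the losses of short straddle portfolios cannot, unless NP = RP.
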